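# One Simulation per Posterior Draw: The Optimal Cost of Exchange-Type Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The exchange algorithm samples a doubly-intractable posterior by simulating auxiliary data sets, and these simulations dominate its running time. We ask how many of them an exact Markov chain must spend per effective posterior sample. We prove a Cramér–Rao lower bound for every sampler that sees the base measure of the model only through simulation. We then construct a block exchange algorithm that comes arbitrarily close to this bound for a large class of models, including Ising and exponential random graph models. For every exponential family with a log-concave prior, in every dimension, $1+\epsilon$ simulations per effective sample suffice, and the chain is uniformly ergodic. The constant 1 is optimal in the Gaussian model and in the Gaussian limit of large systems. In the $d$-dimensional Gaussian model, the original exchange algorithm needs at least order $d$ simulations, whatever its proposal.

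## 1 Introduction

Many models for dependent data specify the likelihood only up to a factor that depends on the parameter. The data $x\in\mathcal X$ come from
$$P_\theta(dw)=\frac{f_\theta(w)}{Z(\theta)}\,\mu(dw),\qquad Z(\theta)=\int f_\theta\,d\mu,$$
where $f_\theta$ is available and $Z$ is not.

**Example 1 (Ising and exponential random graph models).** Here $f_\theta(w)=e^{\theta\cdot T(w)}$, and $w$ is a spin configuration or a graph. The statistic $T$ lists a few energies or subgraph counts, and $Z$ is a sum with exponentially many terms.

The posterior of such a model is called *doubly intractable*. The exchange algorithm of Murray, Ghahramani and MacKay [14], which builds on Møller et al. [12], removes $Z$ from the Metropolis–Hastings ratio by simulating one auxiliary data set per step. Wang [17] compared it with the Metropolis–Hastings chain that has the same proposal. He bounded its asymptotic variance and gave conditions for it to inherit geometric ergodicity. He also showed that inheritance can fail even when the proposal is the posterior itself.

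Such comparisons do not say how much of the loss is forced by the unknown $Z$ and how much is due to the algorithm. We therefore ask for the smallest number of simulations per effective sample over all exact algorithms. Our contributions are the following.

- We prove a lower bound $\mathcal C$ on this cost, given by a variational formula, for every model and every exact sampler (Theorem 1).
- We construct a uniformly ergodic *block exchange algorithm* with cost at most $\mathcal C+\epsilon$, for models with bounded log-likelihood ratios, under continuity and tail conditions (Theorem 2).
- For every exponential family with a log-concave prior, with bounded or unbounded statistic, we reach cost $1+\epsilon$ (Theorem 3). Dimension, conditioning and phase transitions do not affect this value.
- For large systems with a Gaussian limit, the optimal cost tends to exactly 1, and the block length need not grow with the system (Proposition 2).

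Section 2 contains the definitions, Section 3 the results and proofs, and Section 4 the limitations and open questions.

The idea of the construction is as follows. In the exchange algorithm, simulation noise enters the acceptance ratio and forces small steps. We instead update $n$ parameter values together and let the simulation noise serve as the randomness of the proposal. Each simulation is used twice. Its parameter becomes a posterior draw within a small cell of the parameter space, and its output helps decide how many draws each cell receives. An exchange move on a contingency table makes the update exact, and its acceptance probability tends to one.

We now place this in the literature; see [9] for a recent survey. Averaged acceptance ratios [2] and auxiliary-variable proposals [19] extend the exchange algorithm, and their theory again compares a chain with an ideal counterpart. The methods in [3, 4, 10] reuse simulations to approximate $Z$, but their transitions do not preserve the posterior exactly. We know of no earlier determination of the optimal asymptotic variance per simulation.

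Several ingredients are borrowed. Treating the base measure as an unknown parameter is the viewpoint of Kong et al. [11], which rests on the theory of biased sampling [7]. Our trials use the cancellation behind [12] and [18]. Moves on tables with fixed margins come from Diaconis and Sturmfels [6], and Metropolis–Hastings moves defined by involutions from Tierney [16]. Adding only the noise that a stochastic estimate lacks appears in the approximate sampler of [1]. Lemma 1(c) is a simple instance of the rational Bernoulli factories of [13]. The variance inequality in Theorem 3 is essentially known: it is a spectral gap bound for the Gibbs samplers of [5], and for log-concave base measures it follows from [8, Theorem 1].

## 2 Preliminaries

### 2.1 Notation

The parameter space $\Theta$ is a Borel subset of $\mathbb R^d$. We assume that $f_\theta(w)>0$ is jointly measurable and that $0<Z<\infty$ on $\Theta$. The prior $\pi_0$ may be improper. The posterior $\pi$ is proper and is not a point mass.

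Dividing $f_\theta$ by $f_\theta(x)$ and multiplying $\mu$ by a constant do not change the model. We may therefore assume
$$f_\theta(x)=1,\qquad \pi(d\theta)=\pi_0(d\theta)/Z(\theta).$$
For $g$ on $\mathcal X$, write $Pg(\theta)=P_\theta g$ and $\mathrm{Var}_\theta\, g$ for its mean and variance under $P_\theta$. For finite $S\subset\Theta$, put $f_S=\sum_{s\in S}f_s$.

### 2.2 The exchange algorithm and exact samplers

A *call* at $\theta$ returns an independent draw from $P_\theta$. The exchange algorithm proposes $\theta'\sim q(\theta,\cdot)$, obtains $w$ by a call at $\theta'$, and accepts with probability
$$\min\left\{1,\frac{\pi_0(\theta')q(\theta',\theta)f_\theta(w)}{\pi_0(\theta)q(\theta,\theta')f_{\theta'}(w)}\right\}.$$
This rule does not involve $\mu$. If the simulator is run with another base measure, the same rule preserves the corresponding posterior. We use this property to define our class of algorithms.

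**Definition 1 (Exact sampler).** A *sampler* is a Markov chain whose state contains $n\ge1$ parameter values $\theta^1,\dots,\theta^n$, and possibly other variables. A transition may use $f$, $\pi_0$, fixed tuning constants, independent randomness, and an almost surely finite number of adaptively chosen calls.

The sampler is *exact*, with stationary law $\Pi_0$, if the following holds for every bounded $g$. When the simulator uses $e^{\lambda g}\mu$, the chain has an invariant law $\Pi_\lambda$ under which each $\theta^a$ follows the corresponding posterior $\pi_\lambda$, and $\mathrm{KL}(\Pi_0,\Pi_\lambda)=O(\lambda^2)$ as $\lambda\to0$.

The last condition is automatic if $\Pi_\lambda=\pi_\lambda^{\otimes n}$. The class contains the exchange algorithm with any proposal, its averaged version [2], and the method of [12] with a fixed auxiliary parameter. Reversibility is not required. As with a step size, the tuning may be chosen to suit the true model, but exactness may not depend on that choice.

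### 2.3 Simulation cost

For a stationary run and $h\in L^2(\pi)$, let
$$\bar h_m=\frac1{mn}\sum_{t=1}^m\sum_{a=1}^n h(\theta_t^a),\qquad \sigma^2(h)=\limsup_{m\to\infty}m\,\mathrm{Var}(\bar h_m).$$
Let $\xi(A)$ be the expected number of calls at parameters in $A$ during one stationary transition.

**Definition 2 (Cost).** The cost of an exact sampler is
$$\xi(\Theta)\cdot\sup_h\frac{\sigma^2(h)}{\mathrm{Var}_\pi h},$$
where $h$ ranges over the nonconstant elements of $L^2(\pi)$. It is infinite if either factor is. The *optimal cost* is the infimum over all exact samplers.

Thus, in a long run of a sampler with cost $c$, every $c$ calls are worth at least one independent posterior draw, for all $h$ at once.

**Definition 3 (Adequate design).** A finite measure $\xi$ on $\Theta$ is *adequate* if
$$\mathrm{Var}_\pi(Pg)\le \mathcal I_\xi(g):=\int\mathrm{Var}_\theta\, g\;\xi(d\theta)\quad\text{for all bounded }g.\tag{2.1}$$
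We set $\mathcal C=\inf\{\xi(\Theta):\xi\text{ is adequate}\}$.

For example, $c\pi$ is adequate exactly when the two-step Gibbs sampler for $\pi(d\theta)P_\theta(dw)$ has spectral gap at least $1/(1+c)$.

## 3 Theoretical results

### 3.1 Summary of main results

**Question 1:** How many calls must every exact sampler spend?

**Theorem 1.** *Every exact sampler has cost at least $\mathcal C$.*

**Question 2:** Can this bound be reached?

We use the following assumptions. Bounded functions on $\mathcal X$ carry the supremum norm.

- **(A1)** For each compact $K\subset\Theta$ there is a finite $S\subset\Theta$ such that $\theta\mapsto f_\theta/f_S$ maps $K$ continuously into the bounded functions.
- **(A2)** There are $s_0\in\Theta$, a finite partition $(\Theta_r)$ of $\Theta$, sets $E_r$ with $\mu(E_r)>0$, and functions $\Phi_r$ with $\int_{\Theta_r}\Phi_r\,d\pi_0<\infty$, such that $f_{s_0}(w)\le\Phi_r(\theta)f_\theta(w)$ on $\Theta_r\times E_r$.
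- **(B)** The map $\theta\mapsto\log(f_\theta/f_{s_0})$ is continuous from $\Theta$ into the bounded functions.

Condition (B) implies (A1), and also (A2) if $\Theta$ is compact. It holds whenever $\mathcal X$ is finite and $f_\theta$ is continuous in $\theta$.

**Theorem 2.** *Assume (A1) and (A2), and let $\xi$ be adequate. Suppose that (B) holds or that $\xi\ge\pi$. For each $\epsilon>0$ there is an exact sampler on some $\Theta^n$ with cost at most $\xi(\Theta)+\epsilon$. It is uniformly ergodic and reversible with respect to $\pi^{\otimes n}$. These last two properties persist under every base measure equivalent to $\mu$ that has finite $Z$ and a proper posterior.*

*In particular, under (B) and (A2) the optimal cost equals $\mathcal C$.*

**Question 3:** What is the cost for the models used in practice?

**Theorem 3.** *Let $\Theta$ be open and convex, and let $f_\theta(w)=e^{\theta\cdot T(w)}$, with $T$ centered so that $T(x)=0$. Let the prior have density $e^{-V}$ with $V:\Theta\to\mathbb R$ convex. Then (A1) and (A2) hold, and $\pi$ is adequate.*

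*Hence for each $\epsilon>0$ there is a uniformly ergodic exact sampler with cost at most $1+\epsilon$. If $T$ is bounded, the optimal cost equals $\mathcal C\le1$.*

### 3.2 A lower bound on the asymptotic variance

*Proof of Theorem 1.* We may assume that the cost is finite. Let $\tau$ be the supremum in Definition 2. Fix a bounded $g$, and put $h=Pg$ and $c=\mathrm{Var}_\pi h$. Uniformly in $\theta$,
$$\log P_\theta e^{\lambda g}=\lambda P_\theta g+\tfrac12\lambda^2\,\mathrm{Var}_\theta\, g+O(|\lambda|^3).\tag{3.1}$$
Since $\pi_\lambda(d\theta)\propto\pi(d\theta)/P_\theta e^{\lambda g}$, we get $\pi_\lambda(h)=\pi(h)-\lambda c+O(\lambda^2)$.

Let $\mathbb Q_\lambda$ be the law of the full record of $m$ transitions started from $\Pi_\lambda$. Only the initial law and the simulator's answers depend on $\lambda$. A call at $\theta$ contributes the divergence $\log P_\theta e^{\lambda g}-\lambda P_\theta g$. The chain rule therefore gives, with $J$ independent of $m$,
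$$\mathrm{KL}(\mathbb Q_0,\mathbb Q_\lambda)\le\tfrac12\lambda^2\big(J+m\,\mathcal I_\xi(g)\big)+O(|\lambda|^3).$$

For real $a$, the variational inequality for relative entropy gives
$$a\lambda\,\mathbb E_0\bar h_m\le\mathrm{KL}(\mathbb Q_0,\mathbb Q_\lambda)+\log\mathbb E_\lambda e^{a\lambda\bar h_m}.$$
The variable $\bar h_m$ is bounded and has mean $\pi_\lambda(h)$ under $\mathbb Q_\lambda$. By Pinsker's inequality, its variance under $\mathbb Q_\lambda$ tends to its variance under $\mathbb Q_0$. Expand the last term, divide by $\lambda^2$, and let $\lambda\to0$:
$$ac\le\tfrac12\big(J+m\,\mathcal I_\xi(g)\big)+\tfrac12a^2\,\mathrm{Var}(\bar h_m).$$
Optimizing over $a$ and letting $m\to\infty$ yields
$$c^2\le\sigma^2(h)\,\mathcal I_\xi(g)\le\tau c\,\mathcal I_\xi(g).$$
So $\tau\xi$ is adequate, and its total mass is the cost. ∎

### 3.3 The block exchange algorithm

#### 3.3.1 An exact reduction to a finite table

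A *scheme* consists of the following objects.

- *Cells* $C_1,\dots,C_D$ that partition $\Theta$ up to a $\pi$-null set, with $\pi_j:=\pi(C_j)>0$.
- A finite $S\subset\Theta$, and finitely many disjoint sets $B_l\subset\mathcal X$ of positive measure, indexed by *labels* $l\ge1$.
- Finitely many *rows* $i$, each with a probability measure $q_i$ on $\Theta$ and a positive function $\omega_i$. Rows $1,\dots,D$ are *cell rows*, for which $\omega_jq_j=\pi_0|_{C_j}$. The others are *point rows*, for which $q_i$ is a point mass and $\omega_i=1$.
- Numbers $F_{il}\ge0$ such that
$$\omega_i(\theta)F_{il}f_S(w)/f_\theta(w)\le1\quad\text{for }w\in B_l\text{ and }q_i\text{-almost all }\theta.\tag{3.2}$$

A *trial* in row $i$ draws $\theta\sim q_i$ and obtains $w$ by a call at $\theta$. If $w\in B_l$, it returns the label $l$ with the probability in (3.2). In all other cases it fails and returns $0$.

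Let $p_{il}$ be the probability of returning $l$, and let $a_i=1-p_{i0}$. We require $0<a_i<1$. The law of the label given success is $U_{il}=p_{il}/a_i$.

The pairs $(i,l)$ with $F_{il}>0$ are the *edges* of a bipartite graph. Let $H=\{v\in\mathbb R^D:\sum_jv_j=0\}$, and set $v_i=0$ in point rows. A *$v$-flow* is a real table supported on the edges, with row sums $v_i$ and zero column sums.

**Lemma 1.**

*(a) Given that a trial in cell row $j$ returns $l\ge1$, its parameter has law $\pi(\cdot\mid C_j)$.*

*(b) Every $v$-flow $\Gamma$ satisfies*
$$\prod_{\rm edges}(p_{il}/F_{il})^{\Gamma_{il}}=\prod_j\pi_j^{v_j}.\tag{3.3}$$

*(c) If all cell rows lie in one connected component, one can draw exactly from $\pi$ with a finite expected number of calls.*

*Proof.* Put $\nu_l=\int_{B_l}f_S\,d\mu$. The factor $f_\theta(w)$ cancels, so
$$\mathbb P(\theta\in d\theta,\ \text{label }l)=\frac{\omega_i(\theta)q_i(d\theta)}{Z(\theta)}\,F_{il}\nu_l.$$
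This proves (a). It also gives $p_{il}=b_iF_{il}\nu_l$ for positive numbers $b_i$, with $b_j=\pi_j$ in cell rows. This proves (b).

For (c), take a simple path from row $j$ to row 1. Put $+1,-1,\dots,+1,-1$ on its edges to get a flow $\Gamma^j$, with $\Gamma^1=0$. Choose $j$ with probability proportional to $\prod F_{il}^{-\Gamma^j_{il}}$. For each edge $(i,l)$, run $1+\Gamma^j_{il}$ trials in row $i$. Start again unless every trial returns the label of its edge.

By (3.3), a round succeeds with index $j$ with probability proportional to $\pi_j$. After a successful round, repeat trials in row $j$ until one succeeds, and apply (a). ∎

Fix a routine that draws exactly from $\pi(\cdot\mid C_j)$, and let $c_j$ be its expected number of calls. Repeating trials gives $c_j=1/a_j$. For a function $g$ of the label, $\mathrm{Var}_\pi(Ug)$ denotes the variance of $U_jg$ when $j$ has law $(\pi_j)$.

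**Proposition 1.** *Suppose that positive numbers $\eta_i,\rho_1,\rho_2$ satisfy $\rho_1+\rho_2<1$ and*
$$\mathrm{Var}_\pi(Ug)\le\rho_1\sum_i\eta_i\mathrm{Var}_{U_i}g\ \text{ for all }g,\qquad \pi_j(1-a_j)\le\rho_2\eta_j\ \text{ for all }j\le D.\tag{3.4}$$
*For each $\epsilon>0$ there is a sampler with the exactness and ergodicity properties of Theorem 2 whose cost is at most*
$$\sum_i\frac{\eta_i}{a_i}+\sum_jc_j(\pi_j-\eta_j)_++\epsilon.\tag{3.5}$$

#### 3.3.2 Construction

Under (3.4) all cell rows are connected. Otherwise, the indicator of the labels in the component of row 1 would violate the first inequality.

Give $H$ the inner product $\langle v,v'\rangle=\sum_jv_jv_j'/\pi_j$, and let $\mathcal D(g,g')=\sum_i\eta_i\mathrm{Cov}_{U_i}(g,g')$. By Cauchy–Schwarz and (3.4),
$$\Big(\sum_jv_jU_jg\Big)^2\le\rho_1\|v\|^2\,\mathcal D(g,g).$$
Hence there is $g^v$, linear in $v$, such that $\mathcal D(g^v,g)=-\sum_jv_jU_jg$ for all $g$, and $\mathcal D(g^v,g^v)\le\rho_1\|v\|^2$. Define
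$$(Lv)_{il}=U_{il}\big[v_i+\eta_i(g^v_l-U_ig^v)\big],\qquad (Lv)_{i0}=0.$$
Its row sums are $v_i$, and $\sum_{i,l}(Lv)_{il}g_l=0$ for every $g$. So $Lv$ is a $v$-flow.

Put $\bar\eta_i=\eta_i/a_i$. On tables supported on the edges and on column 0, use the inner product $\langle\zeta,\zeta'\rangle=\sum\zeta_{il}\zeta'_{il}/(\bar\eta_ip_{il})$. Let $(Av)_{il}=(Lv)_{il}-v_ip_{il}$. Expanding the square gives
$$\|Av\|^2=\|Lv\|^2-\sum_j\frac{v_j^2}{\bar\eta_j}=\mathcal D(g^v,g^v)+\sum_j\frac{(1-a_j)v_j^2}{\eta_j}\le(\rho_1+\rho_2)\|v\|^2.$$
Therefore $\Sigma=I-A^*A$ is positive definite on $H$.

We also need integer flows. For integer $v\in H$, the table $Lv-\sum_jv_j\Gamma^j$ is a $0$-flow. The space of $0$-flows has a basis of integer tables. Round the coordinates in this basis toward zero, and add $\sum_jv_j\Gamma^j$ back. This gives an integer $v$-flow $\tilde Lv$ such that $\tilde L(-v)=-\tilde Lv$ and $\tilde Lv-Lv$ is bounded uniformly in $v$.

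Fix a block length $n$ and $\gamma\in(0,1)$. Let $M$ be a table of counts, including column 0, with row totals $N_i$. Call $M$ *regular* if it is positive on every edge and each $N_i$ lies in the window $[n\bar\eta_i,\ n\bar\eta_i+n^{3/4}]$. For regular $M$, let $\hat\pi$ be the unique positive probability vector with
$$\sum_jv_j\log\hat\pi_j=\sum_{\rm edges}(Lv)_{il}\log\frac{M_{il}}{N_iF_{il}}\qquad(v\in H).$$
On $\{k\in\mathbb Z^D:\sum_jk_j=n\}$, define the probability mass function
$$\kappa(k\mid M)\propto\exp\Big(-\frac1{2n}\big\langle k-n\hat\pi,\ \Sigma^{-1}(k-n\hat\pi)\big\rangle\Big).$$
The maps $L,\tilde L$, this quadratic form, and the numbers $\bar\eta_i,n,\gamma$ are tuning constants. They stay fixed if the base measure changes.

**Algorithm 1 (Block exchange, one transition).** The input is $\theta^1,\dots,\theta^n$, with cell counts $k$.

1. With probability $\gamma$, return $n$ independent draws from Lemma 1(c) and stop.
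2. For each row, draw $N_i$ uniformly from the integers in its window, and run $N_i$ trials. Let $M$ be the table of outcomes.
3. If $M$ is regular, draw $k'\sim\kappa(\cdot\mid M)$ and set $M'=M+\tilde L(k-k')$, with row totals $N_i'$. If $k'\ge0$ and $M'$ is regular, replace $k$ by $k'$ with probability $\min\{1,\alpha\}$, where
$$\alpha=\frac{\kappa(k\mid M')}{\kappa(k'\mid M)}\ \prod_j\frac{k_j!}{k_j'!}\ \prod_i\frac{N_i'!}{N_i!}\ \prod_{\rm edges}\frac{M_{il}!}{M_{il}'!}F_{il}^{M'_{il}-M_{il}}.$$
4. For each $j$, take the parameters of the first $k_j$ successful trials in row $j$. If there are too few, add exact draws from $\pi(\cdot\mid C_j)$. Return the $n$ values in uniformly random order.

#### 3.3.3 Proof of Proposition 1

*Exactness.* Let $\Pi$ be the multinomial law with parameters $n$ and $(\pi_j)$, and let $\mathsf p$ be the law of $M$. Since $\tilde L$ is odd, $(k,M,k')\mapsto(k',M',k)$ is an involution. The table $M'-M$ is a $(k-k')$-flow. By (3.3), all unknown factors cancel in the ratio
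$$\frac{\Pi(k')\,\mathsf p(M')\,\kappa(k\mid M')}{\Pi(k)\,\mathsf p(M)\,\kappa(k'\mid M)},\tag{3.6}$$
and it equals $\alpha$. So steps 2 and 3 define a $\Pi$-reversible kernel $Q$ on counts.

By Lemma 1(a), given the new counts and the past, step 4 returns a draw from $\pi^{\otimes n}$ conditioned on those counts. The chain is thus $\pi^{\otimes n}$-reversible. Step 1 minorizes its kernel by $\gamma\pi^{\otimes n}$, so it is uniformly ergodic. This argument uses only Lemma 1, so it also applies to the other base measures in Theorem 2.

*The acceptance probability tends to one.* Let $k\sim\Pi$ and $n\to\infty$. Writing $\pi$ for the vector $(\pi_j)$, put
$$y=\frac{k-n\pi}{\sqrt n},\quad y'=\frac{k'-n\pi}{\sqrt n},\quad \zeta_{il}=\frac{M_{il}-N_ip_{il}}{\sqrt n},\quad z=\frac{k'-n\hat\pi}{\sqrt n}.$$
The table $M$ is regular with probability tending to one, and $y,\zeta,z$ are tight.

The rows of $\zeta$ sum to zero, so $\langle Lv,\zeta\rangle=\langle Av,\zeta\rangle$. By (3.3) and a Taylor expansion, uniformly for bounded $\zeta$,
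$$\sqrt n\sum_jv_j\log\frac{\hat\pi_j}{\pi_j}=\sqrt n\sum_{\rm edges}(Lv)_{il}\log\frac{M_{il}}{N_ip_{il}}=\langle Av,\zeta\rangle+o(1).$$
It follows that $\sqrt n(\hat\pi-\pi)=A^*\zeta+o(1)$, and hence
$$y'=A^*\zeta+z+o_{\mathbb P}(1).\tag{3.7}$$
In particular $k-k'=O_{\mathbb P}(\sqrt n)$. The windows have length $n^{3/4}$, so with probability tending to one $M'$ is regular and $k'\ge0$.

Now let $v=y-y'$, and let $\zeta',z'$ be the analogues of $\zeta,z$ for the reverse move. Then
$$\zeta'=\zeta+Av+o(1),\qquad z'=y-A^*\zeta'+o_{\mathbb P}(1)=z+\Sigma v+o_{\mathbb P}(1).$$
Apply Stirling's formula to the multinomial probabilities in (3.6). The two normalizing constants of $\kappa$ are Riemann sums for the same Gaussian integral, so their ratio tends to one. Up to $o_{\mathbb P}(1)$,
$$\begin{aligned}-2\log\alpha&=\|y'\|^2-\|y\|^2+\|\zeta'\|^2-\|\zeta\|^2+\langle z',\Sigma^{-1}z'\rangle-\langle z,\Sigma^{-1}z\rangle\\&=\|y'\|^2-\|y\|^2+2\langle A^*\zeta+z,v\rangle+\langle v,(A^*A+\Sigma)v\rangle\\&=\|y'+v\|^2-\|y\|^2=0,\end{aligned}$$
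where the last line uses (3.7). Thus the stationary probability $\delta_n$ that step 3 ends without an acceptance tends to zero.

*Asymptotic variance.* Let $k^+$ be the counts after step 3. The proposal $k'$ is independent of $k$; give it a fixed value when $M$ is not regular. It equals $k^+\sim\Pi$ with probability at least $1-\delta_n$. So the law of $(k,k^+)$ is within $2\delta_n$ of $\Pi\otimes\Pi$ in total variation.

For $h\in L^2(\pi)$, put
$$\phi(k)=n^{-1/2}\sum_j\pi(h\mid C_j)(k_j-n\pi_j).$$
Then $\|\phi\|_2^2\le\mathrm{Var}_\pi h$ and $\|\phi\|_4^4\le(3+1/\min_j\pi_j)\|\phi\|_2^4$.

The product $Q\phi(k)\,\phi(k^+)$ has mean $\|Q\phi\|_2^2$ under the law of $(k,k^+)$ and mean zero under $\Pi\otimes\Pi$. Under both laws its second moment is at most $\|\phi\|_4^4$. Cauchy–Schwarz against the absolute difference of the two laws gives
$$\|Q\phi\|_2\le c\,\delta_n^{1/4}\|\phi\|_2,$$
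with $c$ independent of $h$ and $n$.

The sum $n^{-1/2}\sum_ah(\theta^a)$ has variance $\mathrm{Var}_\pi h$. Its autocovariance at lag $t\ge1$ is $(1-\gamma)^t\,\Pi(\phi\,Q^t\phi)$. Since $Q$ is a contraction,
$$n\sigma^2(h)\le\big(1+2c\,\delta_n^{1/4}/\gamma\big)\mathrm{Var}_\pi h.$$

*Number of calls.* Step 2 makes $n\sum_i\bar\eta_i+o(n)$ calls. Row $j$ has $n\eta_j+o_{\mathbb P}(n)$ successes, and $k_j^+=n\pi_j+o_{\mathbb P}(n)$. So step 4 makes $n\sum_jc_j(\pi_j-\eta_j)_++o(n)$ calls on average. Step 1 contributes $O(\gamma n)$. Taking $\gamma$ small and then $n$ large proves (3.5). ∎

### 3.4 From an adequate design to a scheme

*Proof of Theorem 2.* Fix $\epsilon\in(0,1/10)$. All functions $g$ below are bounded and centered so that $P_{s_0}g=0$.

Say that $S$ *serves* $K$ if it contains $s_0$ and is as in (A1). Any larger finite set then serves $K$ too. Put $\mathcal V_S(g)=|S|^{-1}\sum_{s\in S}\mathrm{Var}_s\,g$.

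Integrate the inequality
$$(P_sg)^2\le2(g-P_sg)^2+2g^2$$
against the nonzero measure $P_s\wedge P_{s_0}$. This bounds $(P_sg)^2$ by a multiple of $\mathcal V_S(g)$. Moreover, on $K$ the function $Z$ is continuous and positive, and $f_\theta/f_S$ is bounded. Hence
$$\int g^2f_S\,d\mu+\sup_{\theta\in K}P_\theta g^2\le c_{K,S}\,\mathcal V_S(g).\tag{3.8}$$

**Step 1: the tail of the posterior.** Fix a compact $K_0$ with $\pi(K_0)>0$ and a set $S_0$ serving it, both independent of $\epsilon$. For compact $K\supset K_0$, let
$$\bar g=\pi(Pg\mid K),\qquad W(g)=\int_K(Pg-\bar g)^2d\pi\le\mathrm{Var}_\pi(Pg).$$
Integrate $\bar g^2\le2(Pg-\bar g)^2+2(Pg)^2$ over $K_0$ and use (3.8). This bounds $\bar g^2$ by a multiple of $W(g)+\mathcal V_{S_0}(g)$, with a constant independent of $K$.

Put $c_*=2/\min_rP_{s_0}(E_r)$. We can therefore choose $K$ so large that, for all $g$ and $r$,
$$2\pi(\Theta\setminus K)\big(\bar g^2+c_*\mathrm{Var}_{s_0}g\big)\le\epsilon\big(W(g)+\mathcal V_{S_0}(g)\big),\qquad \Lambda_r:=\int_{\Theta_r\setminus K}\Phi_r\,d\pi_0\le\epsilon^2.\tag{3.9}$$

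**Step 2: the tail of the design.** Let $S_1\supset S_0$ serve $K$. We claim that some compact $K'\supset K$ satisfies
$$W(g)\le(1+\epsilon)\,\mathcal I_{\xi|K'}(g)+\epsilon\,\mathcal V_{S_1}(g)\quad\text{for all }g,\tag{3.10}$$
where $\xi|K'$ is the restriction of $\xi$.

It suffices to treat $g$ with $W(g)=1$ and $\mathcal V_{S_1}(g)\le1/\epsilon$. By (3.8), $P_\theta g^2\le c$ on $K$, with $c$ independent of $g$. Let $g_t$ be $g$ truncated to $[-t,t]$, where $t>c$. Then $|Pg-Pg_t|\le c/t$ on $K$. Truncation does not increase variances, so (2.1) gives
$$(1-c/t)^2\le W(g_t)\le\mathcal I_\xi(g_t)\le\mathcal I_{\xi|K'}(g)+t^2\xi(\Theta\setminus K').$$
Choosing $t$ large and then $K'$ large proves the claim.

**Step 3: the scheme.** Let $S\supset S_1$ serve $K'$, and put $\bar f_\theta=f_\theta/f_S$. Write
$$\mathcal V=\mathcal V_{S_0}+\mathcal V_{S_1}+\mathcal V_S=\sum_{s\in S}\chi_s\mathrm{Var}_s,\qquad\text{so that }\sum_s\chi_s=3.$$
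Let $\beta>0$ be small. Constants in $O(\beta)$ may depend on all earlier choices, but not on $\beta$, on $g$, or on the row.

Partition $K$ and $K'\setminus K$ into finitely many pieces $C$, on each of which $\|\bar f_\theta-\bar f_{\theta'}\|_\infty\le\beta$. Pick $\theta_C\in C$. Partition $\mathcal X$ into finitely many sets $B_l$ on which every $\bar f_{\theta_C}$ and every $\bar f_s$, $s\in S$, varies by at most $\beta$. Refine so that each $E_r$ is a union of these sets, and discard the null ones.

For a piece $C$, or for $C=\{s\}$ with $s\in S$, define
$$G_{Cl}=(1-\beta)\inf_{\theta\in C,\,w\in B_l}\bar f_\theta(w).$$
Then $0\le\bar f_\theta(w)-G_{Cl}\le O(\beta)$ on $C\times B_l$. We use three kinds of rows.

- *Core cells.* Each piece $C\subset K$ of positive prior mass is a cell, with $\omega=\pi_0(C)$ and $F_l=G_{Cl}/\pi_0(C)$. The mass $\pi_0(C)$ is finite because $Z$ is bounded on $K$.
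- *Point rows.* Each other piece with $\xi(C)>0$ gives a point row at $\theta_C$ with $F_l=G_{Cl}$. Each $s\in S$ gives a point row at $s$ with $F_l=G_{\{s\}l}$.
- *Tail cells.* Each $\Theta_r\setminus K$ of positive prior mass is a cell, with $\omega=\Lambda_r/\Phi_r$ and $F_l=G_{\{s_0\}l}\mathbf 1\{B_l\subset E_r\}/\Lambda_r$.

In every row the ratio (3.2) is at most $1-\beta$. For tail cells this follows from (A2).

Regard a function of the label as a function on $\mathcal X$, and regard $U_i$ as the law with $\mu$-density proportional to $\sum_lF_{il}\mathbf 1_{B_l}f_S$. Consider a row built from a piece or singleton $C$, and any $\theta\in C$. We have $a_i=1-O(\beta)$ and $|U_i-P_\theta|\le O(\beta)f_S\,\mu$. By (3.8),
$$|U_ig-P_\theta g|\le O(\beta)\,\mathcal V(g)^{1/2},\qquad|\mathrm{Var}_{U_i}g-\mathrm{Var}_\theta\, g|\le O(\beta)\,\mathcal V(g).\tag{3.11}$$
For the tail cell $C_j=\Theta_r\setminus K$, recall that $a_j=\pi_j\sum_lF_{jl}\nu_l$. For small $\beta$,
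$$U_j\le c_*P_{s_0},\qquad\frac{\pi_j}{a_j}\le\frac{2\Lambda_r}{\int_{E_r}f_{s_0}\,d\mu}.\tag{3.12}$$

**Step 4: the weights and the cost.** Apply (3.8) and (3.11) to the core cells, and (3.9) and (3.12) to the tail cells:
$$\mathrm{Var}_\pi(Ug)\le\sum_j\pi_j(U_jg-\bar g)^2\le(1+\epsilon)W(g)+\big(\epsilon+O(\beta)\big)\mathcal V(g).$$
By (3.10) and (3.11), for small $\beta$,
$$\mathrm{Var}_\pi(Ug)\le(1+\epsilon)^2\sum_C\xi(C)\,\mathrm{Var}_{U_C}g+3\epsilon\sum_{s\in S}\chi_s\mathrm{Var}_{U_s}g,$$
where the first sum runs over the rows built from pieces.

Take $\rho_1=1-2\epsilon$ and $\rho_2=\epsilon$, and choose the weights $\eta_i$ as follows.

- The row of a piece $C$ gets $(1+\epsilon)^2\xi(C)/\rho_1$, plus $\epsilon\pi(C)$ if it is a core cell.
- The row of $s\in S$ gets $3\epsilon\chi_s/\rho_1$.
- A tail cell gets $\pi_j/\epsilon$.

Then (3.4) holds once $\beta$ is so small that $1-a_i\le\epsilon^2$ outside the tail cells. By (3.9) and (3.12), $\sum_i\eta_i/a_i\le\xi(\Theta)+O(\epsilon)$, with a constant depending only on the model and $\xi$.

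It remains to bound the second sum in (3.5). Tail cells contribute nothing to it. If $\xi\ge\pi$, neither do core cells.

If (B) holds, then $\bar f_\theta(w)$ is bounded below on $K\times\mathcal X$. The probability (3.2) in a core cell is thus at least $1-c\beta$ for a known $c$, whatever $w$ is. A draw from $\pi(\cdot\mid C_j)$ needs only the success of a trial and not its label. So we generate the uniform variable that decides success first, and make the call only if it exceeds $1-c\beta$. This gives $c_j=O(\beta)$.

In both cases, Proposition 1 with $\beta$ small gives cost at most $\xi(\Theta)+O(\epsilon)$. The last assertion of the theorem follows from Theorem 1. ∎

### 3.5 Applications: exponential families, Gaussian models, and large systems

*Proof of Theorem 3.*

*(A1).* Choose a finite $S\subset\Theta$ whose convex hull contains a $c$-neighborhood of the convex hull of $K$, for some $c>0$. On the latter hull, $e^{\theta\cdot T+c|T|}\le f_S$. So $f_\theta/f_S\le1$, and its gradient in $\theta$ has norm at most $|T|e^{-c|T|}\le1/c$.

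*(A2).* Fix $s_0\in\Theta$ and put
$$\psi(\theta,w)=V(\theta)-V(s_0)+(\theta-s_0)\cdot T(w).$$
This is convex in $\theta$ and vanishes at $s_0$. We will take $\Phi_r=\sup_{E_r}f_{s_0}/f_\theta$, with $T$ bounded on $E_r$. We then need $\sup_{E_r}e^{-\psi}$ to be Lebesgue integrable on $\Theta_r$. This function is bounded on bounded subsets of $\Theta$, because $V$ has an affine minorant.

Consider a unit vector $u$. If the ray $s_0+tu$, $t\ge0$, leaves $\Theta$, it also leaves the closure of $\Theta$. A narrow cone around the ray then meets $\Theta$ in a bounded set. Any $E$ of positive measure on which $T$ is bounded works for this cone.

Suppose instead that the ray stays in $\Theta$. The posterior density is log-concave and integrable, so it vanishes at infinity. Hence, as $t\to\infty$,
$$P_{s_0}e^{\psi(s_0+tu,\cdot)}=\pi(s_0)/\pi(s_0+tu)\to\infty.$$
So for some $t$ there is a set $E$ of positive measure on which $T$ is bounded and $\psi(s_0+tu,\cdot)>2$. By continuity, $\psi(s_0+tu',\cdot)\ge1$ on $E$ for all unit vectors $u'$ near $u$. By convexity, $\psi(\theta,\cdot)\ge|\theta-s_0|/t$ on $E$ whenever $\theta$ lies in the corresponding cone and $|\theta-s_0|\ge t$. This gives integrability on the cone. Finitely many cones cover $\Theta$, which proves (A2).

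*Adequacy.* Prékopa's theorem [15] states that a marginal of a log-concave function is log-concave. For bounded $g$, the function
$$(\theta,\lambda)\mapsto V(\theta)+\log\int e^{\theta\cdot T+\lambda g}d\mu$$
is jointly convex. Therefore $\varphi(\lambda)=\log\int\pi(d\theta)/P_\theta e^{\lambda g}$ is concave. By (3.1),
$$\varphi(\lambda)=-\lambda\,\pi(Pg)+\tfrac12\lambda^2\big(\mathrm{Var}_\pi(Pg)-\mathcal I_\pi(g)\big)+O(|\lambda|^3).$$
Concavity gives (2.1) for $\xi=\pi$, and Theorem 2 applies. Finally, (B) holds if $T$ is bounded. ∎

Theorem 3 covers Ising, Potts and exponential random graph models with Gaussian priors, for any observed data. It also covers the exponential likelihood of [17, Example 4], where the exchange algorithm that proposes from the posterior is not geometrically ergodic.

**Example 2 (Gaussian location model).** Let $P_\theta=N(\theta,I_d)$ with a flat prior, so that $\pi=N(x,I_d)$. Let $g_t$ be the first coordinate truncated to $[-t,t]$. Then $\mathrm{Var}_\theta\, g_t\le1$ for all $\theta$, while $\mathrm{Var}_\pi(Pg_t)\to1$ as $t\to\infty$. So $\mathcal C\ge1$, and the optimal cost is exactly 1.

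Now run the exchange algorithm with any proposal density $q$, and put $J(\theta,\theta')=\pi(\theta)q(\theta,\theta')$. The stationary density of an accepted move is
$$\int J(\theta,\theta')P_{\theta'}(dw)\wedge J(\theta',\theta)P_\theta(dw)\le\sqrt{J(\theta,\theta')J(\theta',\theta)}\;e^{-|\theta-\theta'|^2/8}.$$
The square root integrates to at most 1, and $t^2e^{-t^2/8}\le8/e$. So some coordinate $h$ has mean squared jump at most $8/(ed)$. Its lag-one autocorrelation $\varrho$ then satisfies $1-\varrho\le4/(ed)$.

Jensen's inequality in the spectral formula for the asymptotic variance gives $\sigma^2(h)\ge(1+\varrho)/(1-\varrho)$. The exchange algorithm therefore costs at least $ed/2-1$.

For finite $\mathcal X$, a block length comparable to $|\mathcal X|$ would be of little interest, since one could then compute $Z$ directly. The next result shows that the block length need not grow with the system.

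**Proposition 2.** *Consider a sequence of models as in Theorem 3, indexed by $m$, with $\Theta=\mathbb R^d$. Suppose that, after an affine change of parameter and up to multiplicative constants,*
$$Z_m(\theta)\to e^{|\theta|^2/2}\quad\text{and}\quad e^{-V_m(\theta)}\to1\quad\text{for every }\theta.$$
*Then the optimal cost tends to 1. For all large $m$, cost $1+\epsilon$ is achieved with a block length and a table size that depend only on $d$ and $\epsilon$.*

*Proof.* Identify $w$ with $T(w)\in\mathbb R^d$. Convex functions that converge pointwise converge locally uniformly. Convergence of moment generating functions then gives $P^m_\theta\Rightarrow N(\theta,I_d)$, locally uniformly in $\theta$. Convexity also gives $V_m(\theta)\ge-o(1)(1+|\theta|)$.

*Upper bound.* Take the sampler with cost at most $1+\epsilon/2$ constructed for the Gaussian limit. We may choose the $E_r$ to be balls and the $B_l$ to have Lebesgue-null boundaries. For model $m$, keep the cells, the sets $B_l$, the numbers $G_{Cl}$, the functions $\Phi_r$ and the tuning constants. Recompute only $q_i$, $\omega_i$ and $F_{il}$ from the new prior.

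On $\Theta_r$, the function $\Phi_r$ decays exponentially, and $1/Z_m\le\Phi_r/\int_{E_r}f_{s_0}d\mu_m$. By dominated convergence, the posteriors converge in total variation and the $F_{il}$ converge. By weak convergence, so do the $p_{il}$. In particular, we have a scheme for all large $m$.

The expected number of calls and the transition matrix of the counts are continuous in these finitely many numbers. The autocovariances decay at rate at least $1-\gamma$, uniformly in $m$. Hence the costs converge.

*Lower bound.* Let $g$ be 1-Lipschitz, equal to $w_1$ for $|w|\le t/2$, and zero for $|w|\ge t$. Fix $R>3t$. For large $m$ and all $|\theta|\ge R$, convexity gives $Z_m(\theta)\ge Z_m(0)e^{R|\theta|/3}$. Therefore
$$P^m_\theta(|w|\le t)\le e^{-R(R/3-t)}.$$
For $|\theta|\le R$, the variances of $g$ converge uniformly to their Gaussian values, which are at most 1 by the Poincaré inequality. Taking $R$ large gives $\limsup_m\sup_\theta\mathrm{Var}^m_\theta\, g\le1$.

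The left side of (2.1) converges to its Gaussian value, which tends to 1 as $t\to\infty$. So $\liminf_m\mathcal C_m\ge1$, and Theorem 1 applies. ∎

By Taylor's theorem, the hypothesis holds for a system of $m$ sites with a fixed positive log-concave prior in the following situation. The maximum likelihood estimates stay bounded, and in a neighborhood of fixed radius around them, $m^{-1}\log Z_m$ has bounded third derivatives and a uniformly positive definite Hessian.

## 4 Conclusion

For bounded log-likelihood ratios, under our continuity and tail conditions, the optimal cost of exact MCMC is the least mass of an adequate design. For exponential families with log-concave priors the optimal cost is at most one, and it equals one in the Gaussian limit. The factor of order $d$ paid by the exchange algorithm in Example 2 is therefore not forced by the unknown normalizing function.

These results describe a limit, and they do not yet give a practical method. We count only calls to the simulator, in a long run. Our number of cells is at least exponential in $d$ in typical models, and we give no explicit bound on the block length. The lower bound does not cover methods that use $\mu$ other than through simulation.

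A good tuning also depends on the model. A poor tuning never harms exactness, and a pilot run can assess a given tuning by estimating the finitely many $p_{il}$. We have not bounded the length of that run.

Three questions remain open. Can a bounded cost be reached with blocks of size polynomial in $d$? Does the optimal cost equal $\mathcal C$ for every exponential family with an unbounded statistic? Can $n$ exactly independent posterior draws be produced from $n+o(n)$ calls?
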